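\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cum}{\operatorname{cum}}

\begin{document}

\title[Largest eigenvalues of quaternion sample covariance matrices]{Classification of the Limit Laws for the Largest Eigenvalues of Quaternion Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60B20, 15B52; Secondary 60F05, 15B33}

\begin{abstract}
Let $\mathbf X_n$ be a $p\times n$ matrix of independent centered quaternions with unit variance and uniformly bounded moments of some order $q>12$, and let $p/n\to y\in(0,\infty)$. The covariance of the four real coordinates of an entry is otherwise arbitrary, and may vary with the entry and with $n$. We determine all joint limit laws of the largest eigenvalues of $n^{-1}\mathbf X_n\mathbf X_n^*$ under the Tracy--Widom scaling. They form a three-parameter family which contains the Airy$_\beta$ laws for $\beta=1,2,4$. Convergence takes place if and only if three explicit numbers, computed from the second moments, converge. Under the same moment condition we also describe all subsequential limits when the entries are independent centered real $d\times d$ blocks with $\E xx^T=\E x^Tx=I$. For blocks with one fixed law, the limit is a superposition of independent rescaled Airy processes, as Dyson's threefold way predicts.

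{\bf Keywords:} Quaternion matrices, Sample covariance matrix, Tracy--Widom law, Threefold way, Crossover.
\end{abstract}

\maketitle

\section{Introduction}

Quaternions entered random matrix theory through Dyson's threefold way \cite{Dy}, which attaches the indices $\beta=1,2,4$ to real, complex and quaternion matrices. Li, Bai and Hu \cite{LBH} proved the Mar\v cenko--Pastur law for quaternion sample covariance matrices whose entries are independent, have a common mean and variance, and satisfy a Lindeberg condition. They assume nothing about how the variance is shared among the four real coordinates, and this may change from one entry to the next. Their model therefore contains real matrices, complex matrices and every mixture of these with quaternion ones. The Mar\v cenko--Pastur law does not tell these cases apart, but the fluctuations of the largest eigenvalues do. We ask to which symmetry class a matrix of this model belongs, and whether three classes are enough.

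For Gaussian entries of the three pure kinds, the largest eigenvalue has the Tracy--Widom limit \cite{TW,Jo,Js,RRV}. Universality in the real and complex classes was proved in \cite{So,Pe,FS,PY}, and under the optimal tail condition in \cite{DY}. In these works the class is fixed by hypothesis. The same is true of the general results for Wigner-type matrices \cite{BEY,AEKS}, where the covariance of complex entries is assumed to be uniformly nondegenerate. Gaussian one-parameter crossovers between two classes go back to Pandey and Mehta \cite{PM}, and their edge limits were computed in \cite{FNH}. Universality of the Pandey--Mehta crossover is the subject of the recent preprint \cite{MP}. Liu and Zou \cite{LZ} treat symmetric sub-Gaussian entries with a general variance profile, and also discuss the orthogonal--unitary transition and quaternion entries. We know of no earlier criterion which decides the class for an arbitrary array of covariances, and of no description of all the possible limits. In this paper we give both, under a moment condition.

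We first fix some notation. Let $\mathbf e_0=1,\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the quaternion units. For a $p\times n$ quaternion matrix $\mathbf X_n=(x_{jk})$, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf S_n=n^{-1}\mathbf X_n\mathbf X_n^*$. Put
\begin{equation}\label{xi}
M=\big(p^{-1/2}+n^{-1/2}\big)^{-2/3},\qquad
\xi_j^{(n)}=\frac{M^2}{\sqrt{pn}}\Big(n\lambda_j-(\sqrt p+\sqrt n)^2\Big).
\end{equation}
We say that $\xi^{(n)}$ \emph{converges} if $(\xi_1^{(n)},\dots,\xi_k^{(n)})$ converges in distribution for every $k$. The limits in the three Gaussian cases are the Airy$_\beta$ laws (Lemma \ref{lem:RRV}), and $TW_\beta$ denotes their first coordinate.

Let $K_{jk}$ be the $3\times3$ real matrix of the map $h\mapsto \E\, x_{jk}h\bar x_{jk}$ on the imaginary quaternions. Let $1\ge\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of the deterministic $3p\times3n$ matrix $(pn)^{-1/2}(K_{jk})$. Define
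\begin{gather*}
\tau^{(n)}=\big(M(1-\kappa_1),\ M(1-\kappa_2),\ M(1-\kappa_3)\big),\\
\mathcal T=\big\{\tau\in[0,\infty]^3:\ \tau_1\le\tau_2\le\tau_3\le\tau_1+\tau_2\big\}.
\end{gather*}
Our main theorem is the following.

\begin{thm}\label{th:1}
There are pairwise distinct laws $\mathcal A_\tau$, $\tau\in\mathcal T$, on nonincreasing real sequences with the following property. Suppose that $p/n\to y\in(0,\infty)$ and that, for each $n$, the $x_{jk}=x_{jk}^{(n)}$ are independent quaternions with
$$\E x_{jk}=0,\qquad \E|x_{jk}|^2=1,\qquad \sup_{n,j,k}\E|x_{jk}|^q<\infty\ \text{ for some }q>12.$$
Then $\xi^{(n)}$ converges if and only if $\tau^{(n)}$ converges in $[0,\infty]^3$. In that case $\tau=\lim\tau^{(n)}$ lies in $\mathcal T$, and the limit law of $\xi^{(n)}$ is $\mathcal A_\tau$.

Every $\tau\in\mathcal T$ occurs in this way. The laws $\mathcal A_{(0,0,0)}$, $\mathcal A_{(0,\infty,\infty)}$ and $\mathcal A_{(\infty,\infty,\infty)}$ are Airy$_1$, Airy$_2$ and Airy$_4$, respectively.
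\end{thm}

\begin{col}\label{col:1}
Let the assumptions of Theorem \ref{th:1} hold.

(i) Suppose that all entries have one fixed law. Then the limit is Airy$_1$, Airy$_2$ or Airy$_4$ according as the $4\times4$ covariance matrix of this law has rank $1$, rank $2$, or rank at least $3$.

(ii) Suppose that $N$ of the entries, in arbitrary positions, have covariance matrix $\frac14I_4$, and that the others are real. Then $\xi^{(n)}$ converges to Airy$_1$ if and only if $Nn^{-5/3}\to0$, and to Airy$_4$ if and only if $Nn^{-5/3}\to\infty$.

(iii) Suppose that the entries are complex, and let $\kappa$ be the operator norm of $(pn)^{-1/2}(\E x_{jk}^2)$. Then $\xi^{(n)}$ converges to Airy$_1$ if and only if $n^{1/3}(1-\kappa)\to0$, and to Airy$_2$ if and only if $n^{1/3}(1-\kappa)\to\infty$.
\end{col}

We deduce Theorem \ref{th:1} from a result on matrix-valued entries. Fix $d$, and let $\mathbb M_d$ be the space of real $d\times d$ matrices. It carries the normalized trace $\tr=d^{-1}\Tr$, the inner product $\langle a,h\rangle=\tr a^Th$ with norm $|\cdot|$, and the operator norm $\|\cdot\|$. If $g\in\mathbb M_d$ is random and $\E gg^T=\E g^Tg=I$, we call the map $h\mapsto\E ghg^T$ a \emph{channel}, or the channel of $g$. A \emph{symmetric semigroup} is a family $P=(P_s)_{s>0}$ of self-adjoint channels with $P_{s+s'}=P_sP_{s'}$.

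For entries in $\mathbb M_d$ the matrix $\mathbf S_n$ is real of order $dp$, and $\xi^{(n)}$ is again defined by \eqref{xi}. The \emph{type} of such an array is introduced in Definition \ref{def:type}. It depends only on the second moments.

\begin{thm}\label{th:2}
Suppose that $p/n\to y\in(0,\infty)$ and that, for each $n$, the $x_{jk}\in\mathbb M_d$ are independent, with
\begin{equation}\label{ass}
\E x_{jk}=0,\qquad \E x_{jk}x_{jk}^T=\E x_{jk}^Tx_{jk}=I,\qquad \sup_{n,j,k}\E\|x_{jk}\|^q<\infty
\end{equation}
for some $q>12$.

(i) Every subsequence has a further subsequence along which the array has a type. The types of such arrays are exactly the symmetric semigroups.

(ii) Along any sequence on which the array has type $P$, $\xi^{(n)}$ converges to a law $\mathcal A_P$ which depends only on $P$. It is the unique law under which the variables $Z(t)-z_0(t)$, $t>0$, have the joint cumulants \eqref{cum}, where
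$$Z(t)=\frac1d\sum_je^{t\xi_j},\qquad z_0(t)=\frac1{2\sqrt\pi\,t^{3/2}}.$$
\end{thm}

\begin{col}\label{col:2}
In Theorem \ref{th:2}, suppose that all entries have one fixed law. Let $\mathfrak A$ be the algebra generated by the products $a^Tb$, with $a,b$ in the support of this law. As in Lemma \ref{lem:Wed}, write
$$\mathfrak A=\bigoplus_l{\rm Mat}_{m_l}(\mathbb F_l),\qquad \mathbb R^d=\bigoplus_l(\mathbb F_l^{m_l})^{\mu_l},\qquad \beta_l=\dim_{\mathbb R}\mathbb F_l\in\{1,2,4\}.$$
Then $\xi^{(n)}$ converges to the ordered union of independent Airy$_{\beta_l}$ sequences, where the $l$-th sequence is multiplied by $m_l^{-2/3}$ and each of its points is repeated $\beta_l\mu_l$ times.

In particular, let each entry be the $8\times8$ matrix of left multiplication by a random octonion whose covariance matrix has rank $k$. Then the limit of $\xi_1^{(n)}$ is as follows, where $TW_4'$ is an independent copy of $TW_4$:
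\begin{small}
$$\begin{array}{c|c|c|c|c|c|c}
k=1&2&3&4&5&6&7,8\\ \hline
TW_1&TW_2&TW_4&\max(TW_4,TW_4')&2^{-2/3}TW_4&4^{-2/3}TW_2&\frac14TW_1
\end{array}$$
\end{small}
\end{col}

\begin{remark}
The necessity statements concern the joint law of the largest eigenvalues. We do not prove that the law of the first coordinate alone determines $\tau$. For general blocks we do not claim that $\mathcal A_P$ determines $P$. In view of \cite{DY}, we do not expect the condition $q>12$ to be optimal.
\end{remark}

The proof uses Chebyshev polynomials and ribbon graphs, in the tradition of Okounkov \cite{Ok} and Feldheim and Sodin \cite{FS}. Weights depending on the lengths of the ribbons appear in Sodin's work \cite{S1,S2}, and quaternion weights appear in \cite{MW}. Lemma \ref{lem:exp} extends a Gaussian identity of Liu and Zou \cite[Proposition 2.5]{LZ} to arbitrary entries by means of cumulants. Together with the count in Lemma \ref{lem:count}, it removes the usual assumption that the entries are symmetrically distributed. The recovery of local frames from singular vectors in Lemma \ref{lem:type} is akin to spectral synchronization \cite{BSS}.

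The rest of the paper has four parts. Section 2 studies the second moments of the array and defines the limiting cumulants. Theorem \ref{th:2} is proved in Section 3, and Theorem \ref{th:1} and the corollaries in Section 4. The results quoted from the literature are stated in Section 5.

\section{Preliminaries}

\subsection{The type of an array}
The channel of $g$ determines all second moments of $g$, and conversely. The channels form a compact convex set, closed under composition and adjoints. If $g$ has channel $\mathcal K$, then $\E\|g\|^2\le d$ and
\begin{equation}\label{comm}
\E|ag-gh|^2=|a|^2+|h|^2-2\langle a,\mathcal Kh\rangle,\qquad a,h\in\mathbb M_d.
\end{equation}
In particular, every channel is a contraction.

Assume \eqref{ass}, and let $\mathcal K_{jk}$ be the channel of $x_{jk}$. Let $\mathcal I$ be the disjoint union of the set of rows and the set of columns. The singular value decomposition of $(pn)^{-1/2}(\mathcal K_{jk})$ reads
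$$\mathcal K_{jk}=\sum_a\sigma_a\,\psi_a(j)\langle\psi_a(k),\cdot\,\rangle,\qquad 1=\sigma_1\ge\sigma_2\ge\cdots.$$
Here the functions $\psi_a:\mathcal I\to\mathbb M_d$ are orthonormal for the uniform probability on the rows, and also for that on the columns. Each $\mathcal K_{jk}$ has squared Hilbert--Schmidt norm at most $d^2$. Averaging over one or both indices gives
\begin{equation}\label{HS}
\sum_a\sigma_a^2|\psi_a(i)|^2\le d^2\quad(i\in\mathcal I),\qquad \sum_a\sigma_a^2\le d^2.
\end{equation}

Put $\mathcal K_{kj}=\mathcal K_{jk}^*$, which is the channel of $x_{jk}^T$. Average the composition $\mathcal K_{ii_1}\mathcal K_{i_1i_2}\cdots\mathcal K_{i_{\ell-1}i'}$ over all intermediate indices, with rows and columns alternating. The result is the channel
\begin{equation}\label{Q}
Q_\ell(i,i')=\sum_a\sigma_a^\ell\,\psi_a(i)\langle\psi_a(i'),\cdot\,\rangle.
\end{equation}
The length $\ell\ge1$ is always understood to have the parity dictated by $i$ and $i'$.

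\begin{definition}\label{def:type}
Let $h_1,\dots,h_\nu\in\mathbb M_d$ be orthonormal, let $\theta_1,\dots,\theta_\nu\in[0,\infty)$, and put $P_s=\sum_{a\le\nu}e^{-\theta_as}h_a\langle h_a,\cdot\,\rangle$. The array has \emph{type} $P$ if the following two conditions hold.

(1) $M(1-\sigma_a)\to\theta_a$ for $a\le\nu$, and $M(1-\sigma_{\nu+1})\to\infty$.

(2) For some choice of the $\psi_a$, there are orthogonal matrices $O_i$, $i\in\mathcal I$, and sets $\mathcal I^*\subset\mathcal I$ which omit $o(n)$ indices, such that
$$\max_{a\le\nu}\ \max_{i\in\mathcal I^*}|O_i^T\psi_a(i)O_i-h_a|\to0.$$
\end{definition}

Replacing $x_{jk}$ by $O_j^Tx_{jk}O_k$ preserves \eqref{ass} and the eigenvalues. So we may, and shall, take $O_i=I$ whenever the array has a type. By \eqref{HS}, the terms $a>\nu$ of \eqref{Q} have total norm at most $d^2\sigma_{\nu+1}^{\ell-2}$. Hence, for an array of type $P$,
\begin{equation}\label{QP}
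\max_{i,i'\in\mathcal I^*}\|Q_\ell(i,i')-P_s\|\to0\qquad\text{whenever }\ell/M\to s\in(0,\infty).
\end{equation}

\begin{lemma}\label{lem:type}
Part (i) of Theorem \ref{th:2} holds.
\end{lemma}

\begin{proof}
By \eqref{HS}, $\sigma_{d^2+1}^2\le d^2/(d^2+1)$. So condition (1) holds along a subsequence, with some $\nu\le d^2$. For large $n$ we have $|\psi_a(i)|\le2d$ for all $a\le\nu$ and all $i$. By \eqref{comm},
$$\frac1{pn}\sum_{j,k}\E|\psi_a(j)x_{jk}-x_{jk}\psi_a(k)|^2=2(1-\sigma_a)\to0,\qquad a\le\nu.$$
The same holds for $\psi_a^T$, because channels commute with transposition. The identity
$$aa'x-xhh'=a(a'x-xh')+(ax-xh)h'$$
extends this convergence to every fixed word $w(i)$ in the matrices $\psi_a(i),\psi_a(i)^T$, $a\le\nu$. Since $\tr w(j)-\tr w(k)=\E\langle x_{jk},w(j)x_{jk}-x_{jk}w(k)\rangle$, we obtain
\begin{equation}\label{words}
\frac1{pn}\sum_{j,k}|\tr w(j)-\tr w(k)|\to0.
\end{equation}

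The $\nu$-tuples of matrices of norm at most $2d$, taken modulo simultaneous orthogonal conjugation, form a compact metric space. Consider the empirical distribution of the classes of $(\psi_a(i))_{a\le\nu}$ over the rows, and the one over the columns. Along a further subsequence both converge. By \eqref{words} and Lemma \ref{lem:Pro}, the product of the two limits is carried by the diagonal. Both limits are therefore the point mass at the class of a single tuple $(h_a)$. This tuple is orthonormal because the $\psi_a$ are, and (2) follows.

By \eqref{QP}, each $P_s$ is a limit of channels. Thus every type is a symmetric semigroup.

Conversely, let $P$ be a symmetric semigroup. The maps $P_s=P_{s/2}^2$ are commuting nonnegative contractions. In a common eigenbasis each eigenvalue is a multiplicative function of $s$ with values in $[0,1]$, and so equals $e^{-\theta s}$ for some $\theta\in[0,\infty]$. Take i.i.d.\ centered Gaussian entries with channel $P_{1/M}$. They satisfy \eqref{ass}. The nonzero $\sigma_a$ are the numbers $e^{-\theta_a/M}$ with $\theta_a<\infty$, and the corresponding $\psi_a$ are the constant eigenvectors. This array has type $P$.
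\end{proof}

\subsection{Quaternion entries}
Let $L_x$ and $R_x$ denote left and right multiplication by $x$ on $\mathbb H=\mathbb R^4$. The matrices $L_{\mathbf e_a}R_{\mathbf e_b}$, $0\le a,b\le3$, form an orthonormal basis of $\mathbb M_4$. For $\tau\in[0,\infty]^3$ put $\tau_0=0$ and
$$P^\tau_s(L_{\mathbf e_a}R_{\mathbf e_b})=e^{-\tau_as}L_{\mathbf e_a}R_{\mathbf e_b}.$$
Put also
$$w_0(s)=\frac14\Big(1+\sum_{a=1}^3e^{-\tau_as}\Big),\qquad w_b(s)=\frac{1+e^{-\tau_bs}}2-w_0(s)\quad(b=1,2,3).$$
If $\tau\in\mathcal T$, then
$$4w_3(s)=1+e^{-\tau_3s}-e^{-\tau_1s}-e^{-\tau_2s}\ge(1-e^{-\tau_1s})(1-e^{-\tau_2s})\ge0,$$
and $w_1\ge w_2\ge w_3$. In that case $P^\tau_s$ is the channel of $L_g$, where $g=\mathbf e_b$ with probability $w_b(s)$.

\begin{lemma}\label{lem:quat}
Under the assumptions of Theorem \ref{th:1}, suppose that $\tau^{(n)}\to\tau$ along a subsequence. Then $\tau\in\mathcal T$, and the array $(L_{x_{jk}})$ has type $P^\tau$ along a further subsequence.
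\end{lemma}

\begin{proof}
We have $L_x(L_hR_{h'})L_x^T=L_{xh\bar x}R_{h'}$. Hence the nonzero $\sigma$'s are the nonzero numbers among $1,\kappa_1,\kappa_2,\dots$, each repeated four times. The singular functions are $L_{\chi_a(i)}R_{\mathbf e_b}$, where $\chi_0\equiv1$ and $\chi_1,\chi_2,\dots$ are the imaginary singular functions of $(pn)^{-1/2}(K_{jk})$. Since $\sum_a\kappa_a^2\le3$, we have $\kappa_4^2\le3/4$.

Let $m\le3$ be the number of finite coordinates of $\tau$. By the proof of Lemma \ref{lem:type}, along a further subsequence and uniformly off $o(n)$ indices,
$$\Re\big(\bar\chi_a(i)\chi_b(i)\big)\to\delta_{ab},\qquad 1\le a,b\le m.$$
If $m=3$, then $\Re(\chi_1\chi_2\chi_3)$ also tends to a constant, because it is the trace of a word. The constant is $\pm1$. After changing the sign of $\chi_3$ if necessary, it equals $\mathbf e_1\mathbf e_2\mathbf e_3=-1$.

Conjugation by unit quaternions realizes every rotation of the imaginary quaternions. So there are unit quaternions $u_i$ with $\bar u_i\chi_a(i)u_i\to\mathbf e_a$ for $a\le m$, uniformly off $o(n)$ indices. Taking $O_i=L_{u_i}$ shows that the type is $P^\tau$.

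For a quaternion $g=\sum_b g_b\mathbf e_b$ one has
$$4g_3^2=|g|^2+\langle\mathbf e_3,g\mathbf e_3\bar g\rangle-\langle\mathbf e_1,g\mathbf e_1\bar g\rangle-\langle\mathbf e_2,g\mathbf e_2\bar g\rangle.$$
Each $Q_\ell(i,i')$ is the channel of some $L_g$, so \eqref{QP} gives $w_3(s)\ge0$ for all $s>0$. Letting $s\downarrow0$ gives $\tau_3\le\tau_1+\tau_2$.
\end{proof}

\subsection{The limiting cumulants}
A \emph{bundle} is an ordered list of $m\ge2$ parallel strands running from a first \emph{port} to a second port. Each port consists of $m$ strand ends. A bundle with two strands is a \emph{ribbon}.

A \emph{gluing} of a numbered family of bundles is a perfect matching of all their strand ends. Two ports are linked if an end of one is matched with an end of the other, and the connected classes of ports are the \emph{vertices}. The bundles are then the edges of a multigraph. The strands join up into closed curves, the \emph{faces}.

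Let $\mathcal G_{\alpha,r}$ be the set of connected gluings of $\alpha$ ribbons with three ports at each vertex and with $r$ faces, together with a numbering $F_1,\dots,F_r$ of the faces. It is empty unless $3$ divides $\alpha$.

Give the ribbons lengths $\mathbf s=(s_1,\dots,s_\alpha)$, and let $|F|$ be the total length of the strands of $F$. Attach to the ribbons independent random matrices with channels $P_{s_1},\dots,P_{s_\alpha}$. Let $g(F)$ be the product of these matrices around $F$, where a matrix is transposed if its strand is traversed backwards. Set
$$W_P(\Gamma,\mathbf s)=\E\prod_{i=1}^r\tr g(F_i),\qquad\Gamma\in\mathcal G_{\alpha,r}.$$
The traces do not depend on the starting points or the directions. Each matrix occurs exactly twice. Hence $W_P$ is a multilinear function of the channels, and $|W_P|\le d^\alpha$.

Write $\gamma_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$ and $f_t(s)=2s\gamma_t(s)$. The cumulants in Theorem \ref{th:2} are
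\begin{equation}\label{cum}
\mathcal C_r(t_1,\dots,t_r)=\mathcal R_r+\sum_{\alpha\ge3}\frac1{8^\alpha\alpha!}\sum_{\Gamma\in\mathcal G_{\alpha,r}}\int_{\mathbb R_+^\alpha}W_P(\Gamma,\mathbf s)\prod_{i=1}^rf_{t_i}\Big(\frac{|F_i|}2\Big)d\mathbf s.
\end{equation}
Here $\mathcal R_r=0$ for $r\ge3$ and, if $g_s$ has channel $P_s$,
\begin{align*}
\mathcal R_1&=\frac12\int_0^\infty\gamma_{t_1}(s)\,\E\tr(g_s^2)\,ds,\\
\mathcal R_2&=\int_0^\infty f_{t_1}(s)\gamma_{t_2}(s)\,\E(\tr g_{2s})^2\,ds.
\end{align*}
The convergence of the series is part of Lemma \ref{lem:conv}.

\section{Proof of Theorem \ref{th:2}}

It remains to prove part (ii). We truncate the entries, expand certain polynomial statistics exactly, bound the terms of the expansion, and pass to the limit. Transposing $\mathbf X_n$ changes neither the type nor the leading $\xi_j^{(n)}$, so we assume $p\le n\le Cp$. The letters $C$ and $\delta$ denote positive constants which do not depend on $n$. We drop the superscript $(n)$.

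\subsection{Truncation}
Choose $\varepsilon>0$ with $q(1/6-\varepsilon)>2$, and put $B=p^{1/6-\varepsilon}$.

\begin{lemma}\label{lem:trunc}
Without changing the first two moments of any entry, we may assume that
\begin{equation}\label{mom}
\E\|x_{jk}\|^m\le C^mB^{(m-4)_+}\qquad\text{for all }m\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Treat the entries independently. For an entry $x$, let $A$ be the union of $\{\|x\|>B\}$ and an independent event of probability $B^{-q}$. Then $B^{-q}\le{\rm P}(A)\le CB^{-q}$ and $\E\|x\|^2I(A)\le CB^{2-q}$. Thus $\E(\|x\|^2\mid A)\le CB^2$.

Let $\omega_l$ and $z_l$, $l\le d^2$, be the eigenvalues and orthonormal eigenvectors of the conditional covariance of $x$ given $A$. On $A$, replace $x$ by $\E(x\mid A)\pm d\sqrt{\omega_l}\,z_l$, with the sign and $l$ chosen uniformly and independently. The new variable has the same first two moments as $x$. It is bounded by $CB$, and its fourth moment is at most $C+CB^{4-q}$. This gives \eqref{mom}. The probability that some entry is changed is at most $CpnB^{-q}\to0$.
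\end{proof}

\subsection{An exact expansion}
Let $\mathbf Y=(pn)^{-1/4}\mathbf X_n$ and $\rho=\sqrt{p/n}$. Then $\E\mathbf Y\mathbf Y^T=\rho^{-1}I$ and $\E\mathbf Y^T\mathbf Y=\rho I$. Write the $dp$ eigenvalues of $\mathbf Y\mathbf Y^T$ as
$$\rho+\rho^{-1}+2\cos\varphi_j,\qquad \varphi_j\in[0,\pi]\cup{\rm i}\mathbb R_+\cup(\pi+{\rm i}\mathbb R_+),$$
so that $\xi_j=2M^2(\cos\varphi_j-1)$. For $k\ge1$ define
\begin{equation}\label{U}
U_k=\frac2d\sum_j\cos k\varphi_j+(n-p)(-\rho)^k+\sqrt{pn}\,I(k=1).
\end{equation}

Given $k_1,\dots,k_r$, take $r$ polygons, of which the $i$-th has $2k_i$ numbered sides, called \emph{steps}. Colour the corners alternately ``row'' and ``column'', so that step $1$ goes from a row corner to a column corner.

Let $\Pi$ be a partition of all the steps into \emph{parts} of size at least two. Within each part, identify the row corners of its steps, and likewise the column corners. We obtain a bipartite multigraph $G_\Pi$, whose vertices are the classes of corners and whose edges are the parts. Call $\Pi$ \emph{connected} if $G_\Pi$ is connected. Call it \emph{admissible} if no part consists of just two adjacent steps.

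A \emph{labeling} assigns to each vertex an index of its colour; it need not be injective. It thereby assigns an entry $x_{jk}$ to each part. The product over the polygons of $\tr(a_1a_2^Ta_3\cdots a_{2k_i}^T)$ is a multilinear form with one matrix variable for each step. Evaluate it on the tensor product of the cumulant tensors of the parts, where a part of size $m$ carries the $m$-th cumulant tensor of its entry. Let $\Phi(\Pi)$ be the average of the result over all labelings.

Let $c_u$ be the number of corners in the vertex $u$, and let $N_u$ be $p$ or $n$ according to its colour. Set
\begin{equation}\label{val}
\val(\Pi)=(pn)^{-\sum_ik_i/2}\,\Phi(\Pi)\prod_uN_u=\Phi(\Pi)\prod_uN_u^{1-c_u/2}.
\end{equation}
If $\Pi$ is admissible, then $c_u\ge2$ for every $u$.

\begin{lemma}\label{lem:exp}
The joint cumulant $\cum(U_{k_1},\dots,U_{k_r})$ is the sum of $\val(\Pi)$ over the connected admissible partitions.
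\end{lemma}

\begin{proof}
Let $H=\left(\begin{smallmatrix}0&\mathbf Y\\ \mathbf Y^T&0\end{smallmatrix}\right)$ and $D=\E H^2$. By the Schur complement formula,
$$\det(I-zH+z^2D)=(1+\rho z^2)^{d(n-p)}\prod_j(1-2z^2\cos\varphi_j+z^4).$$
Apply $-z\partial_z\log$ and take the coefficient of $z^{2k}$. The right side gives $4\sum_j\cos k\varphi_j+2d(n-p)(-\rho)^k$. The left side gives the coefficient of $z^{2k}$ in
$$\Tr\Big[(zH-2z^2D)\sum_{l\ge0}(zH-z^2D)^l\Big].$$
This is a sum over all placements of disjoint dominoes on a cycle of $2k$ steps. Each term is $\Tr H^{2k}$ with every covered pair $HH$ replaced by $-D$.

Rotation by one step shows that the rows and the columns contribute equally to this sum. Divide by $2d$. For $k=1$ the domino has two positions, each contributing $-\sqrt{pn}$, and the last term of \eqref{U} cancels one of them. Thus, for every $k$, $U_k$ is a sum over the sets of disjoint pairs of adjacent steps. Each term is $d^{-1}\Tr(\mathbf Y\mathbf Y^T)^k$ with every chosen pair replaced by minus its expectation.

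Multiply these expressions for $U_{k_1},\dots,U_{k_r}$, and fix the set $\mathcal S$ of chosen pairs. Expand in the entries and apply the moment--cumulant formula to the remaining steps. Singletons vanish. By independence, a part contributes only when all its steps carry the same entry. If two adjacent steps form a part, the corner between them is a vertex by itself, and summing over its label produces exactly $\E\mathbf Y\mathbf Y^T$ or $\E\mathbf Y^T\mathbf Y$. Therefore $\mathcal S$ contributes $(-1)^{|\mathcal S|}\sum_{\Pi\supset\mathcal S}\val(\Pi)$ to $\E\prod_iU_{k_i}$.

Summing over $\mathcal S$ leaves precisely the admissible partitions. Finally, $\val$ is multiplicative over connected components, so passing to cumulants selects the connected ones.
\end{proof}

\subsection{Counting partitions}
Let $\Pi$ be connected and admissible. A vertex is \emph{regular} if it meets exactly two parts, both of size two, and \emph{singular} otherwise. By admissibility, each corner at a regular vertex joins a step of one of these parts to a step of the other.

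If all vertices are regular, we call $\Pi$ a \emph{ring}. Then $G_\Pi$ is a cycle covered twice by the polygons, and there are two cases. Either $r=1$, $k_1$ is even, and each step is paired with the opposite one. Or $r=2$, $k_1=k_2$, and $\Pi$ is one of the $2k_1$ colour-preserving ways of laying one polygon on the other.

Any other $\Pi$ defines a gluing whose vertices are the singular vertices and whose faces are the polygons. Each maximal path of parts of size two through regular vertices becomes a ribbon, with a length $\ell\ge1$. Each part of size $m\ge3$ becomes a bundle of $m$ strands of length one, which we call \emph{thick}. The corners at the singular vertices give the matching.

Let $\alpha$ be the number of ribbons and $v$ the number of singular vertices. Let $m_1,\dots,m_b$ be the sizes of the thick bundles. Then
$$c=2\alpha+m_1+\dots+m_b$$
is both the number of strands and the number of corners at singular vertices. Call $\Pi$ \emph{trivalent} if $b=0$ and every singular vertex has three ports.

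We orient each thick bundle from its row port to its column port. There are
\begin{equation}\label{deco}
4^\alpha\alpha!\,b!\prod_lm_l!
\end{equation}
ways to number the ribbons and the thick bundles, to orient the ribbons, and to order the strands in each bundle. The partition and these choices are recovered from the following data: the gluing, the lengths of the ribbons, the colours of the singular vertices, the numbering of the faces, and the position of step $1$ on each face. The last item has $\prod_i2k_i$ possible values, since the colours fix the direction of step $1$. We therefore define the \emph{mass} of $\Pi$ to be $|\val(\Pi)|/\prod_i2k_i$.

\begin{lemma}\label{lem:count}
Let $p$ be large and $1\le\Lambda\le\log^3p$. Consider the connected admissible partitions other than rings, for all $k_1,\dots,k_r$ with $\sum_ik_i\le\Lambda M$.

(a) The trivalent partitions with $\alpha$ ribbons have total mass at most $r!\,(C\Lambda\alpha^{-2/3})^\alpha$, where $C$ depends only on $d$.

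(b) The partitions consisting of a single part of size $c\ge4$ have total mass at most $r!\,C^cp^{-\delta(c-4)}$.

(c) All the others have total mass at most $r!\,p^{-\delta}\exp(C\Lambda^{3/2})$.
\end{lemma}

\begin{proof}
\textbf{(1):} We first bound $\Phi$. The tensor of a part of size two is obtained by placing one independent copy of its entry on both steps and taking the expectation. Fix the labels of the singular vertices and average over the others. Then the two strands of a ribbon of length $\ell$ from $i$ to $i'$ carry one random matrix $g$ with channel $Q_\ell(i,i')$, independently for different ribbons. Recall that $\E\|g\|^2\le d$.

The $m$-th cumulant tensor of $x$ is
$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{A\in\mathcal P}\E x^{\otimes A},$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. We have $\sum_{\mathcal P}|\mathcal P|!\le2^mm!$. Using $|\tr(a_1\cdots a_l)|\le\prod_j\|a_j\|$, H\"older's inequality and \eqref{mom}, we get
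\begin{equation}\label{Phi}
|\Phi(\Pi)|\le d^\alpha\prod_lC^{m_l}m_l!\,B^{(m_l-4)_+}.
\end{equation}

\textbf{(2):} Next we count the gluings of given bundles which have $v$ vertices. Build the matching in $c$ moves. In each move, match the first free end of the vertex under construction. If that vertex is complete, start a new one at the first free end overall.

Every port has at least two ends, so a move which brings in a new port cannot complete a vertex. Hence a move which completes a vertex joins its last two free ends, and is forced. There are $v$ such moves, and every other move has at most $2c$ options. So there are at most $2^c(2c)^{c-v}$ gluings.

There are also at most $2^v$ colourings and $(\Lambda M)^\alpha/\alpha!$ choices of lengths. The last product in \eqref{val} is at most $p^{v-c/2}$, and $M\le p^{1/3}$. Multiply these bounds by \eqref{Phi}, divide by \eqref{deco}, and use $c^j/j!\le e^c$ for $j=\alpha,\alpha,b$. The mass belonging to given $\alpha,m_1,\dots,m_b,v$ is then at most
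\begin{equation}\label{master}
r!\,C^c\,(\Lambda p^{-2/3})^\alpha\Big(\frac pc\Big)^v\prod_{l=1}^ba(m_l),\qquad a(m)=c^{m-1}p^{-m/2}B^{(m-4)_+}.
\end{equation}
Since $c\le2\Lambda p^{1/3}$, we have $c<p$ and $cBp^{-1/2}\le p^{-\varepsilon/2}$. Thus
$$a(3)=c^2p^{-3/2},\qquad a(m)\le c^3p^{-2}p^{-\varepsilon(m-4)/2}\quad(m\ge4).$$
Taking $b=0$ and $v=2\alpha/3$ in \eqref{master} proves (a). Taking $\alpha=0$, $b=1$ and $v=2$ proves (b).

\textbf{(3):} For the remaining partitions we bound $v$. Let $b_3$ be the number of thick bundles of size three, and let $b_4=b-b_3$. Give each port a charge:
\begin{itemize}
\item $1/3$ if it belongs to a ribbon;
\item $1/2$ if it belongs to a bundle of size three;
\item $1$ if it belongs to a larger bundle and is alone at its vertex;
\item $2/3$ if it belongs to a larger bundle and is not alone.
\end{itemize}
Every singular vertex has total charge at least $1$. This is clear if it contains a port of size at least four. If it contains only ribbon ports, it contains at least three. In the remaining case it contains two ports of size three, because its number of ends is even.

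If both ports of a thick bundle were alone, connectedness would put us in case (b). Therefore
\begin{equation}\label{v1}
v\le\tfrac23\alpha+b_3+\tfrac53b_4.
\end{equation}
Connectedness also gives $v\le\alpha+b+1$. Averaging the two bounds,
\begin{equation}\label{v2}
v\le\tfrac56\alpha+b_3+\tfrac43b_4+\tfrac12.
\end{equation}

\textbf{(4):} Suppose that $c\le p^{2/9}$, and insert \eqref{v1} in \eqref{master}. Apart from $r!\,C^c$, we get a factor $\Lambda c^{-2/3}$ for each ribbon and $cp^{-1/2}$ for each bundle of size three. For each bundle of size $m\ge4$ we get
$$c^{4/3}p^{-1/3}p^{-\varepsilon(m-4)/2}\le p^{-1/27-\varepsilon(m-4)/2}.$$
So each thick bundle of size $m$ gives at most $p^{-\delta m}$. If $b=0$ and $\Pi$ is not trivalent, then $3v\le2\alpha-1$, and we gain a factor $(c/p)^{1/3}\le p^{-\delta}$. There are at most $c$ values of $v$, and at most $2^m$ lists of sizes with sum $m$. Moreover, the inequality $(x/\alpha)^\alpha\le e^x$ gives
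\begin{equation}\label{sum}
\sum_{\alpha\ge1}(C\Lambda\alpha^{-2/3})^\alpha\le\sum_{\alpha\ge1}2^{-\alpha}\exp\big((2C\Lambda)^{3/2}\big)=\exp\big((2C\Lambda)^{3/2}\big).
\end{equation}
Hence these partitions satisfy the bound in (c).

Now suppose that $c>p^{2/9}$, and insert \eqref{v2}. The three factors become
$$\Lambda p^{1/6}c^{-5/6}\le\Lambda p^{-1/54},\qquad cp^{-1/2}\le2\Lambda p^{-1/6},$$
$$c^{5/3}p^{-2/3}p^{-\varepsilon(m-4)/2}\le(2\Lambda)^{5/3}p^{-1/9-\varepsilon(m-4)/2}.$$
So \eqref{master} is at most $r!\,C^cp^{1/2-\delta c}$. For given $c$ there are at most $C^c$ choices of the other parameters. The sum over $c>p^{2/9}$ is therefore at most $r!/p$ for large $p$. This proves (c).
\end{proof}

\subsection{Convergence of the cumulants}
For $t>0$ define
$$V_n(t)=\frac1M\sum_{1\le k\le M\log^2p}\gamma_t(k/M)\,U_k.$$

\begin{lemma}\label{lem:conv}
Let the array have type $P$, and put $T=t_1+\dots+t_r$. Then the series \eqref{cum} converges absolutely, and
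\begin{gather}
\cum\big(V_n(t_1),\dots,V_n(t_r)\big)\to\mathcal C_r(t_1,\dots,t_r),\notag\\
|\mathcal C_r(t_1,\dots,t_r)|\le C\,r!\exp(CT^3),\label{Cbound}
\end{gather}
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:exp}, the cumulant equals
$$\sum_{k_1,\dots,k_r\le M\log^2p}\ \sum_\Pi\frac{\val(\Pi)}{\prod_i2k_i}\prod_if_{t_i}(k_i/M).$$
We have $f_t(s)\le e^{-s^2/8t}$. By the Cauchy--Schwarz inequality, the last product is at most $e^{-(\Lambda-1)^2/8T}$ when $\Lambda-1<\sum_ik_i/M\le\Lambda$. Also, by Young's inequality,
\begin{equation}\label{Lsum}
\sum_{\Lambda=1}^\infty\exp\Big(C\Lambda^{3/2}-\frac{(\Lambda-1)^2}{8T}\Big)\le C'\exp(C'T^3).
\end{equation}

Thus the partitions in Lemma \ref{lem:count}(c) contribute $O(p^{-\delta})$. For those in (b) we have $f_{t_1}(k_1/M)=O(c/M)$, so they contribute $O(1/M)$. By (a), \eqref{sum} and \eqref{Lsum}, the trivalent contributions are dominated, uniformly in $n$, by a series in $\alpha$ whose sum is at most $C\,r!\exp(CT^3)$. It suffices to find their limit for fixed $\alpha$.

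Fix $\Gamma\in\mathcal G_{\alpha,r}$ and a colouring of its $2\alpha/3$ vertices. The colouring prescribes the parity of each ribbon length. Every choice of positive lengths $\ell_1,\dots,\ell_\alpha$ with these parities, and of first steps, gives a connected admissible trivalent partition. By \eqref{deco}, each such partition is obtained exactly $4^\alpha\alpha!$ times as all the data vary.

Suppose that $\ell_l/M\to s_l>0$ for each $l$. The proportion of labelings which put some singular vertex outside $\mathcal I^*$ tends to zero. So step (1) of the preceding proof and \eqref{QP} give $\Phi(\Pi)\to W_P(\Gamma,\mathbf s)$. By dominated convergence, the sum of $\Phi(\Pi)\prod_if_{t_i}(k_i/M)$ over the lengths is
$$\Big(\frac M2\Big)^\alpha\bigg(\int_{\mathbb R_+^\alpha}W_P(\Gamma,\mathbf s)\prod_if_{t_i}(|F_i|/2)\,d\mathbf s+o(1)\bigg).$$
The sum over the colourings of the last product in \eqref{val} is
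$$\big(p^{-1/2}+n^{-1/2}\big)^{2\alpha/3}=M^{-\alpha}.$$
This gives the $\alpha$-th term of \eqref{cum}.

It remains to treat the rings. For $r=1$ and $k$ even, the value of the ring is the average over the rows $i$ of $\E\tr(g^2)$, where $g$ has channel $Q_k(i,i)$. For $r=2$ and $k_1=k_2=k$, the value of each of the $2k$ rings is the average of $\E(\tr g)^2$, where $g$ has channel $Q_{2k}(i,i)$. By \eqref{QP}, the resulting Riemann sums tend to $\mathcal R_1$ and $\mathcal R_2$. Both are at most $d$ in absolute value.
\end{proof}

\subsection{Completion of the proof}
Put $Z_n(t)=d^{-1}\sum_je^{t\xi_j}$.

\begin{lemma}\label{lem:theta}
Fix $t>0$. On an event whose probability tends to one,
$$V_n(t)+z_0(t)=(1+o(1))Z_n(t)+o(1),$$
and the error terms are uniform on that event.
\end{lemma}

\begin{proof}
Take an even $k\in[M,M+2]$. Lemmas \ref{lem:exp} and \ref{lem:count} give $\E U_k\le Ck$. We have $\cos k\varphi_j\ge-1$ for all $j$, and $\cos k\varphi_j=\cosh(k\Im\varphi_j)$ if $\varphi_j$ is not real. Hence $\E\max_j\cosh(k\Im\varphi_j)\le Cp$. With probability tending to one, therefore,
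\begin{equation}\label{apriori}
\max_j\Im\varphi_j\le2M^{-1}\log p.
\end{equation}
We work on this event. The Poisson summation formula gives, for complex $\varphi$,
\begin{equation}\label{poisson}
\sum_{l\in\mathbb Z}e^{-tM^2(\varphi+2\pi l)^2}=\frac1M\sum_{k\in\mathbb Z}\gamma_t(k/M)\cos k\varphi.
\end{equation}
Put $\varphi=\varphi_j$, sum over $j$ and divide by $d$.

Consider the left side. If $|\varphi_j|>M^{-1}\log^2p$, then by \eqref{apriori} both the sum over $l$ and $e^{t\xi_j}$ are $O(p^{-2})$. For the other $j$, the terms $l\ne0$ give $O(p^{-2})$, and $\xi_j=-M^2\varphi_j^2+O(M^{-2}\log^8p)$. So the left side is $(1+o(1))Z_n(t)+o(1)$.

On the right side, substitute \eqref{U}. By \eqref{apriori} we have $|U_k|\le Cp^{1+2k/M}$, so the $U_k$ with $k>M\log^2p$ contribute $o(1)$. What is left is $V_n(t)$ and a deterministic term. To evaluate the latter, write $\gamma_t(k/M)=\gamma_t(0)\E\cos k\zeta$, where $\zeta$ is centered Gaussian with variance $1/(2tM^2)$. The deterministic term is then
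\begin{multline*}
\frac{\gamma_t(0)}M\,\E\Big[p-\sqrt{pn}\cos\zeta-(n-p)\sum_{k\ge1}(-\rho)^k\cos k\zeta\Big]\\
=\frac{\gamma_t(0)}M\,\E\frac{2p\sin^2\zeta}{1+\rho^2+2\rho\cos\zeta},
\end{multline*}
where the series is absent if $p=n$. The denominator is at least $\sin^2\zeta$, and $p/(1+\rho)^2=M^3$. So this expression tends to $\gamma_t(0)/t=z_0(t)$.
\end{proof}

We now finish the proof of Theorem \ref{th:2}. By Lemmas \ref{lem:conv} and \ref{lem:theta}, $Z_n(t)$ is tight for every $t>0$. Hence the point processes $\sum_j\delta_{\xi_j}$ are tight in the vague topology. Let $\Xi$ be a subsequential limit, and put $Z(t)=d^{-1}\int e^{t\xi}\,\Xi(d\xi)$.

The points with $|\xi_j|>R$ contribute at most $e^{-tR/2}(Z_n(t/2)+Z_n(2t))$ to $Z_n(t)$. So along the subsequence the $Z_n(t)$ converge jointly in distribution to the $Z(t)$, and the $V_n(t)$ to the $Z(t)-z_0(t)$. Every moment of $V_n(t)$ is bounded in $n$. It follows that the variables $Z(t)-z_0(t)$ have the cumulants \eqref{cum}.

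We claim that these cumulants determine the law of $\Xi$. The sum of $\prod_{A\in\mathcal P}|A|!$ over the partitions $\mathcal P$ of $\{1,\dots,r\}$ is at most $2^rr!$. So \eqref{Cbound} gives, for even $r$,
$$\E(Z(t)-z_0(t))^r\le C^rr!\exp\big(C(rt)^3\big).$$
At $t=r^{-2/3}$ we have $z_0(t)\le r$, and thus $\E Z(t)^r\le(Cr)^r$. Since $\Xi([-R,\infty))\le de^RZ(t)$ for $t\le1$, the variable $\Xi([-R,\infty))$ has a finite exponential moment.

The function $\E\prod_iZ(t_i)$ on $(0,\infty)^r$ is, up to a constant, the Laplace transform of the $r$-th moment measure of $\Xi$. It therefore determines that measure. Hence all moments of $\int F\,d\Xi$ are determined for continuous $F$ with compact support. By the exponential moment they determine its law, and the claim follows.

Finally, $Z(t)-z_0(t)$ stays bounded in $L^2$ as $t\downarrow0$, while $z_0(t)\to\infty$. So $\Xi$ has infinitely many points almost surely. No point escapes to $+\infty$, since $Z_n(1)$ is tight. Convergence of the point processes thus gives joint convergence of their $k$ largest points for every $k$. \qed

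\section{Proof of Theorem \ref{th:1} and of the corollaries}

\subsection{Proof of Theorem \ref{th:1}}
The array $(L_{x_{jk}})$ satisfies \eqref{ass} with $d=4$. Its sample covariance matrix has the eigenvalues of $\mathbf S_n$, each repeated four times. For $\tau\in\mathcal T$, define $\mathcal A_\tau$ by keeping every fourth point of a sequence with law $\mathcal A_{P^\tau}$. Lemma \ref{lem:quat} and Theorem \ref{th:2} show that if $\tau^{(n)}\to\tau$ along some sequence, then $\tau\in\mathcal T$ and $\xi^{(n)}$ converges to $\mathcal A_\tau$ along that sequence.

To realize a given $\tau\in\mathcal T$, take i.i.d.\ entries equal to each of $\pm\mathbf e_b$ with probability $w_b(1/M)/2$. Then $\kappa_a=e^{-\tau_a/M}$ for $a\le3$, so $\tau^{(n)}\to\tau$. For standard real, complex and quaternion Gaussian entries, $\tau^{(n)}$ equals $(0,0,0)$, $(0,M,M)$ and $(M,M,M)$. Lemma \ref{lem:RRV} then identifies the three Airy laws.

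Next we show that $\mathcal A_\tau$ determines $\tau$. Let $m$ be the number of finite coordinates of $\tau$. Under $\mathcal A_\tau$, the variance of $\sum_je^{t\xi_j}$ is $\mathcal C_2(t,t)$. Since $\E(\tr g_s)^2=w_0(s)$, the substitution $s=\sqrt t\,u$ gives
$$\mathcal R_2=\frac1{8\pi}\int_0^\infty ue^{-u^2/2}\Big(1+\sum_{a=1}^me^{-2\tau_a\sqrt t\,u}\Big)du.$$
The same substitution turns each integral in \eqref{cum} into
$$t^{\alpha/2}\int W_{P^\tau}(\Gamma,\sqrt t\,\mathbf u)\,f_1(|F_1|/2)f_1(|F_2|/2)\,d\mathbf u.$$
Here $|W_{P^\tau}|\le1$, because $P^\tau_s$ is the channel of a unit quaternion. The series with $W\equiv1$ and $t=1$ converges, since it is the case $\tau=0$. As $t\downarrow0$, $W_{P^\tau}(\Gamma,\sqrt t\,\mathbf u)$ tends to a limit which depends only on $\Gamma$ and $\lim_{s\downarrow0}P_s^\tau$, and the latter depends only on $m$. So there is a constant $D_m$, depending only on $m$, such that
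$$\mathcal C_2(t,t)=\frac{1+m}{8\pi}+\sum_{l=1}^3J_l\,t^{l/2}\sum_{a=1}^m\tau_a^l+D_mt^{3/2}+o(t^{3/2}),$$
where
$$J_l=\frac{(-2)^l}{8\pi\,l!}\int_0^\infty u^{l+1}e^{-u^2/2}du\ne0.$$
The variance thus determines $m$, and then the first three power sums of the finite coordinates. These determine $\tau$.

Finally, suppose that $\xi^{(n)}$ converges. For every subsequential limit $\tau$ of $\tau^{(n)}$ in the compact space $[0,\infty]^3$, the limit law of $\xi^{(n)}$ must be $\mathcal A_\tau$. So there is only one such $\tau$, and $\tau^{(n)}$ converges. \qed

\subsection{Proof of Corollary \ref{col:1}}
(i) After multiplying all entries on the left by a fixed unit quaternion, we may assume that the span $V$ of the support contains $1$. The numbers $\kappa_1,\kappa_2,\kappa_3$ are the singular values of the fixed matrix $K=K_{11}$. By \eqref{comm}, $|Kh|=|h|$ holds if and only if there is an $h'$ with $h'x=xh$ for all $x\in V$. As $1\in V$, this means that $h$ commutes with $V$. The imaginary quaternions commuting with $V$ form a space of dimension $3$, $1$ or $0$, according as $\dim V$ is $1$, $2$ or at least $3$. The limit of $\tau^{(n)}$ is accordingly $(0,0,0)$, $(0,\infty,\infty)$ or $(\infty,\infty,\infty)$.

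(ii) Here $(K_{jk})=A\otimes I_3$, where $A$ is a matrix of zeros and ones with $N$ zeros. Testing on constant vectors, and comparing with the Hilbert--Schmidt norm of $A$, we get
$$1-\frac N{pn}\le\kappa_1=\kappa_2=\kappa_3\le\Big(1-\frac N{pn}\Big)^{1/2}.$$
So each coordinate of $\tau^{(n)}$ is of exact order $Nn^{-5/3}$.

(iii) For complex $x$ and $z$ we have $x\mathbf e_1\bar x=|x|^2\mathbf e_1$ and $x(z\mathbf e_2)\bar x=x^2z\mathbf e_2$. Hence $\kappa_1=1$ and $\kappa_2=\kappa_3=\kappa$. \qed

\subsection{Proof of Corollary \ref{col:2}}
The algebra $\mathfrak A$ is closed under transposition and contains $\E x^Tx=I$. Let $\mathcal K$ be the channel of an entry. Then $\mathcal K^*\mathcal K$ is the channel of $x'^Tx$, where $x$ and $x'$ are independent entries. By \eqref{comm}, its fixed points are exactly the matrices commuting with $\mathfrak A$. The other singular values of $\mathcal K$ are less than $1$ and do not depend on $n$.

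The functions $\psi_a$ with $\sigma_a=1$ are constant on the rows and on the columns. On the columns they form an orthonormal basis of the commutant of $\mathfrak A$. By the proof of Lemma \ref{lem:type}, the tuple on the rows is orthogonally conjugate to the tuple on the columns. So the array has type $P$, where every $P_s$ is the orthogonal projection onto that commutant.

By Theorem \ref{th:2}, the limit depends only on $\mathfrak A$. We may therefore take entries $\bigoplus_lm_l^{-1/2}G_l\in\mathfrak A$, where the $G_l$ are independent standard Gaussian $m_l\times m_l$ matrices over $\mathbb F_l$. Then $\mathbf X_n$ splits into independent standard Gaussian $m_lp\times m_ln$ matrices over $\mathbb F_l$, each divided by $\sqrt{m_l}$ and repeated $\mu_l$ times. Lemma \ref{lem:RRV} and \eqref{xi} give the first assertion.

For octonions, left multiplications satisfy $L_a^TL_b+L_b^TL_a=2\langle a,b\rangle I$. Choose an orthonormal basis $a_0,\dots,a_7$ of the octonions whose first $k$ members span the support, and put $E_l=L_{a_0}^TL_{a_l}$. The matrices $E_1,\dots,E_7$ anticommute and have square $-I$, and $\mathfrak A$ is generated by $I,E_1,\dots,E_{k-1}$. So $\mathfrak A$ is a nonzero quotient of the $k$-th algebra in Lemma \ref{lem:Cl}.

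That algebra is simple unless $k=4$ or $k=8$. For $k=8$, the quotient acts on $\mathbb R^8$ and must be ${\rm Mat}_8(\mathbb R)$. For $k=4$, the central involution $E_1E_2E_3$ anticommutes with $E_4$. It therefore has both eigenvalues $\pm1$, and $\mathfrak A=\mathbb H\oplus\mathbb H$. The table follows. \qed

\section{Appendix}

We state the known results used above.

\begin{lemma}[Theorem 1.4 in \cite{RRV}]\label{lem:RRV}
Let the entries be i.i.d.\ standard real, complex or quaternion Gaussian variables with $\E|x_{jk}|^2=1$, let $\beta=1,2,4$ accordingly, and let $p/n\to y\in(0,\infty)$. Then $\xi^{(n)}$ converges to the negatives of the eigenvalues of the stochastic Airy operator $-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}b'_x$ on $\mathbb R_+$ with Dirichlet boundary condition. This limit is the Airy$_\beta$ law.
\end{lemma}

\begin{lemma}[see \cite{Pr}]\label{lem:Pro}
Two $\nu$-tuples in $\mathbb M_d$ are simultaneously orthogonally conjugate if and only if every word in the matrices and their transposes has the same trace for both tuples.
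\end{lemma}

\begin{lemma}[Wedderburn's theorem, see \cite{MKKK}]\label{lem:Wed}
A subalgebra of $\mathbb M_d$ which contains $I$ and is closed under transposition is orthogonally conjugate to an algebra $\bigoplus_l{\rm Mat}_{m_l}(\mathbb F_l)$, with $\mathbb F_l\in\{\mathbb R,\mathbb C,\mathbb H\}$, acting in the standard way on $\bigoplus_l(\mathbb F_l^{m_l})^{\mu_l}$.
\end{lemma}

\begin{lemma}[Section I.4 in \cite{LM}]\label{lem:Cl}
For $k=1,\dots,8$, the real Clifford algebra on $k-1$ anticommuting generators of square $-1$ is, in order,
\begin{gather*}
\mathbb R,\quad\mathbb C,\quad\mathbb H,\quad\mathbb H\oplus\mathbb H,\quad{\rm Mat}_2(\mathbb H),\quad{\rm Mat}_4(\mathbb C),\\
{\rm Mat}_8(\mathbb R),\quad{\rm Mat}_8(\mathbb R)\oplus{\rm Mat}_8(\mathbb R).
\end{gather*}
\end{lemma}

\end{document}
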